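\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\ep}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPV}{\mathrm{PPV}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\MD}{\mathrm{MD}}

\title{The Critical Tolerance for Thresholding\\ Under Approximate Predictive Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive parity asks that a positive prediction be equally reliable in every protected group. Zeng, Dobriban and Cheng proved that all Bayes-optimal classifiers under exact predictive parity are group-wise thresholding rules, provided that the largest group base rate $b$ is at most the smallest group precision $r$ of the unconstrained Bayes classifier. This paper allows their disparity measure to be as large as a tolerance $\delta$, and determines exactly how far their theorem extends. For any number of groups and arbitrary score distributions, we prove that it holds for all $\delta$ up to an explicit critical tolerance $\delta^\star\ge 2(r-c)$, where $c$ is the cost parameter. Neither the condition $b\le r$ nor the value $\delta^\star$ can be improved in terms of $b$, $r$ and $c$. In particular, loosening the constraint can make the optimal classifier reverse the ranking within a group, even when exact parity does not. For two groups, or when disparity is measured by the largest pairwise gap, we show that the weaker condition $b\le r+\delta$ is sufficient and sharp.
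\end{abstract}

\section{Introduction}
Classifiers now inform decisions about credit, employment and pretrial release, and they are often required to meet a fairness constraint across protected groups. To understand what such a requirement does, it is natural to study the most accurate classifier that meets it, the fair Bayes-optimal classifier \cite{CSFG2017,MW2018,ZDC2022a}. For demographic parity and equality of opportunity, this classifier is a group-wise thresholding rule (GWTR). It may apply different standards to different groups, but within a group it never prefers a less qualified individual to a more qualified one.

Predictive parity, which equalizes the positive predictive value (PPV, or precision) across groups \cite{DMB2016,C2017}, behaves differently. Its optimal classifier may reject the best members of a group and accept the worst \cite{BHH2022,ZDC2022}. Zeng, Dobriban and Cheng \cite{ZDC2022} found a simple condition that rules this out: no group has a base rate above the PPV that the unconstrained Bayes classifier attains in any group.

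Their theorem concerns exact parity. In applications one usually bounds the disparity by a tolerance $\delta$, and varies $\delta$ to trade fairness against accuracy. The disparity measure of \cite{ZDC2022} adds up the distances between the group PPVs and the pooled PPV of everyone accepted. Two questions arise: (1) for which tolerances does thresholding remain optimal, and (2) does a positive tolerance permit a weaker condition on the data distribution?

We answer both. The difficulty is that the pooled PPV depends on how many people are accepted from each group. Once $\delta>0$, changing the decisions in one group moves the point of comparison for all the others. An optimal classifier can exploit this, accepting marginal candidates in some groups only to pull the pooled PPV down. We find the exact tolerance at which this effect can begin to cause within-group unfairness.

Our contributions are the following.
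\begin{itemize}
\item We extend the main theorem of \cite{ZDC2022} from $\delta=0$ to every $\delta\in[0,\delta^\star]$, under the same condition, with $\delta^\star$ in closed form (Theorem~\ref{thm-main}). When a harmonic-mean inequality holds, $\delta^\star=\infty$, and the entire fairness--accuracy frontier consists of GWTRs.
\item We construct matching counterexamples for all parameter values (Theorem~\ref{thm-sharp}). Together, the two theorems give a necessary and sufficient condition (Corollary~\ref{cor-iff}).
\item For two groups, and for the largest pairwise gap with any number of groups, we prove that the condition of \cite{ZDC2022} can be weakened by exactly $\delta$ (Theorem~\ref{thm-gap}).
\end{itemize}

\section{Related Literature}
\subsection{Linear Fairness Measures}
Demographic parity, equality of opportunity and equalized odds impose constraints that are linear in the classifier. Optimal rules for these criteria were studied in \cite{HPS2016,CSFG2017,MW2018}. Positive tolerances are treated through the Neyman--Pearson lemma in \cite{ZDC2022a,ZJCD2024}, and several protected features are allowed in \cite{YHC2025}. A PPV is a ratio of two linear functionals, so the classifiers satisfying predictive parity do not in general form a convex set, and these results do not apply.

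\subsection{Predictive Parity and Sufficiency}
The closest work is \cite{ZDC2022}. Besides the theorem described above, it shows for two groups that thresholding can be suboptimal under exact parity when the condition fails and one group is large enough. Baumann, Hann\'ak and Heitz \cite{BHH2022} solve the exact parity problem for scores with positive densities. At a prescribed PPV, each group accepts either its highest or its lowest scores, according to whether that PPV is above or below its base rate. The common PPV is then found by search. Wilms and Heitz \cite{WH2026} extend this alternative to the whole Pareto frontier, for fairness scores that are functions of group-wise quantities such as the PPVs. Their characterization allows both directions of thresholding, whereas our question is when the reversed direction is excluded. Moreover, with three or more groups the measure of \cite{ZDC2022} is not a function of the group PPVs alone.

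On the algorithmic side, Celis et al.\ \cite{CHKV2019} handle approximate predictive parity by confining all PPVs to a common interval and searching over intervals. Benger and Ligett \cite{BL2026} describe the attainable pairs of PPV and false omission rate for finitely many scores, and compute the optimal classifier that equalizes both.

We borrow three elementary ideas. Maximizing the number of accepted individuals at a fixed PPV is the basic step in \cite{ZDC2022,BHH2022}. Mixing a rule with a constant rule to move its PPV toward the base rate appears in \cite{BL2026}. The common interval of \cite{CHKV2019} is used for Theorem~\ref{thm-gap}. The new ingredient is a sharp lower bound on the pooled PPV of a classifier that cannot be improved (Lemma~\ref{lem-key}).

\section{Problem Formulation and Notations}
Let $X\in\X$ be the features, $A\in\A=\{1,\dots,K\}$ the protected attribute, and $Y\in\{0,1\}$ the label. We write $p_a=P(A=a)>0$, and call $\eta_a(x)=P(Y=1\mid X=x,A=a)$ the \emph{score}. A randomized classifier is a measurable map $f:\X\times\A\to[0,1]$. Its prediction $\hat Y_f$ equals one with probability $f(X,A)$, in which case we say that the individual is accepted.

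\begin{definition}[GWTR]
A classifier $f$ is a GWTR if, for each $a\in\A$, there is a number $t_a$ such that, almost surely given $A=a$, we have $f(X,a)=1$ when $\eta_a(X)>t_a$ and $f(X,a)=0$ when $\eta_a(X)<t_a$.
\end{definition}

The group PPVs and the pooled PPV of $f$ are
\[
\PPV_a(f)=P(Y=1\mid \hat Y_f=1,A=a),\qquad \PPV(f)=P(Y=1\mid \hat Y_f=1).
\]
Whenever we constrain these quantities, we require them to be defined, so $f$ must accept with positive probability in every group. The disparity measure and the cost-sensitive risk are those of \cite{ZDC2022}:
\begin{align*}
\DPP(f)&=\sum_{a\in\A}|\PPV_a(f)-\PPV(f)|,\\
R_c(f)&=c\,P(\hat Y_f=1,Y=0)+(1-c)\,P(\hat Y_f=0,Y=1).
\end{align*}

\begin{definition}[$\delta$-fair Bayes-optimal classifier]
For $\delta\ge0$, a classifier $f$ is $\delta$-fair if $\DPP(f)\le\delta$. It is $\delta$-fair Bayes-optimal if it minimizes $R_c$ among $\delta$-fair classifiers.
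\end{definition}

Without a constraint, the indicator $I(\eta_a(x)\ge c)$ minimizes $R_c$. We assume throughout that $c\in[0,1)$ and that every group contains someone worth accepting, that is, $P(\eta_a(X)>c\mid A=a)>0$.\footnote{This is needed even for $\delta=0$. Let $c=1/2$, let all scores in one group be $1/2$, and let the scores in a second group be $0$ or $1$ with equal probability. Condition~\ref{con} holds, yet all exactly fair classifiers have the same risk, including $f\equiv1/2$, which is not a GWTR.} The scores may have atoms and arbitrary supports. Our results are stated in terms of
\[
b_a=P(Y=1\mid A=a),\quad r_a=P(Y=1\mid\eta_a(X)\ge c,A=a),\quad b=\max_a b_a,\quad r=\min_a r_a .
\]
Note that $r_a\ge b_a$ and $r>c$.

\section{Fair Bayes-optimal Classifiers under Approximate Predictive Parity}
\subsection{Thresholding is Optimal up to a Critical Tolerance}
We begin with the condition introduced in \cite{ZDC2022}.

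\begin{condition}\label{con}
$b\le r$.
\end{condition}

Under this condition, define the \emph{critical tolerance}
\begin{equation}\label{dstar}
\delta^\star=
\begin{cases}
\dfrac{2(b-c)^2}{2b-r-c}, & \text{if } (2b-r-c)(1-c)>(b-c)(r-c);\\[2mm]
\infty, & \text{otherwise.}
\end{cases}
\end{equation}
The inequality in the first case is equivalent to $b-c>(r-c)(1-c)/(2-r-c)$. It implies $b-c>(r-c)/2$, so the denominator in \eqref{dstar} is positive.

\begin{theorem}[Main result]\label{thm-main}
Suppose that Condition~\ref{con} holds and $0\le\delta\le\delta^\star$. For every $\delta$-fair classifier that is not a GWTR, there is a $\delta$-fair GWTR with strictly smaller risk. In particular, all $\delta$-fair Bayes-optimal classifiers are GWTRs.
\end{theorem}

The case $\delta=0$ is Theorem~4.2 of \cite{ZDC2022}. The critical tolerance involves only the quantities already present in that theorem. It does not depend on the number of groups, their sizes, or any other feature of the scores. The first assertion also justifies searching over thresholds when the infimum of the risk is not attained.

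Two consequences of \eqref{dstar} are easy to use. First, when $\delta^\star$ is finite,
\[
\delta^\star=2(r-c)+\frac{2(r-b)^2}{2b-r-c}.
\]
Thus Condition~\ref{con} alone covers every $\delta\le2(r-c)$. For the zero-one risk and $r=0.7$, this means every tolerance up to $0.4$. Second, $\delta^\star=\infty$ exactly when
\begin{equation}\label{harmonic}
b\le c,\qquad\text{or}\qquad b>c\ \text{ and }\ r-c\ \ge\ \frac{2}{(b-c)^{-1}+(1-c)^{-1}}.
\end{equation}

The proof, in Appendix~\ref{app-main}, has two parts. If the pooled PPV is at least $b$ and exceeds $c$, we hold it fixed and pass to a GWTR that accepts more people and moves no group PPV farther from it. The harder part is to bring the pooled PPV up to $b$. Moving each group toward its unconstrained Bayes rule never increases the risk, but it can increase the disparity. We therefore compare with two specific modifications: one changes all but one of the groups below the pooled PPV, and the other changes only one of them. If neither helps, the resulting inequalities force $\delta>\delta^\star$.

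\subsection{Neither Hypothesis Can Be Relaxed}
When $\delta^\star$ is finite, it equals $(b-c)+(b-c)(r-c)/(2b-r-c)$, which is smaller than $1+b-2c$. The interval in case (b) below is then nonempty.

\begin{theorem}\label{thm-sharp}
Let $c\in(0,1)$, $r\in(c,1]$ and $b\in(0,1)$. Suppose that either
\[
\text{\textnormal{(a)} } b>r \text{ and } \delta\ge0,\qquad\text{or}\qquad
\text{\textnormal{(b)} } b\le r \text{ and } \delta^\star<\delta<1+b-2c .
\]
Then there is a distribution with finite $\X$ and $\A$, and with these values of $b$ and $r$, for which $\delta$-fair GWTRs exist and $\delta$-fair Bayes-optimal classifiers exist, but no $\delta$-fair Bayes-optimal classifier is a GWTR.
\end{theorem}

By case (a), no tolerance compensates for a violation of Condition~\ref{con} when the number of groups is unrestricted. By case (b), a distribution can be free of within-group unfairness under exact parity and suffer from it under a looser constraint. Taking $b=r$ shows that the factor $2$ in the bound $2(r-c)$ is the best possible. Combining the two theorems gives the following characterization.

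\begin{corollary}\label{cor-iff}
Let $c,r,b$ be as in Theorem~\ref{thm-sharp}, and let $\bar\delta\ge0$. The following are equivalent.
\begin{enumerate}
\item For every distribution with these values of $b$ and $r$, and every $\delta\in[0,\bar\delta]$, all $\delta$-fair Bayes-optimal classifiers are GWTRs.
\item $b\le r$ and $\bar\delta\le\delta^\star$.
\end{enumerate}
In particular, the first statement holds for all $\bar\delta$ if and only if \eqref{harmonic} holds.
\end{corollary}

\section{Two Groups and Other Measures of Disparity}
Two other natural measures of disparity are the largest pairwise gap and the largest deviation from the pooled PPV:
\[
\Gap(f)=\max_a\PPV_a(f)-\min_a\PPV_a(f),\qquad \MD(f)=\max_a|\PPV_a(f)-\PPV(f)|.
\]
With two groups, the pooled PPV lies between the two group PPVs, so $\Gap=\DPP$. The gap does not involve the pooled PPV. This makes its analysis much simpler, and here a tolerance does weaken the condition.

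\begin{theorem}\label{thm-gap}
Let $\delta\ge0$, and call $f$ feasible if $\Gap(f)\le\delta$.
\begin{enumerate}
\item[(a)] If $b\le r+\delta$, then for every feasible classifier that is not a GWTR, there is a feasible GWTR with strictly smaller risk.
\item[(b)] Fix the distributions of $(X,Y)$ given $A=a$, and suppose that the score of each group has a positive density on $(0,1)$. Label the groups so that $r_1=r$. If $b>r+\delta$, then for all $p_1$ close enough to one, the risk has a minimizer among feasible classifiers, and no minimizer is a GWTR.
\end{enumerate}
\end{theorem}

For each fixed family of such score distributions, $b\le r+\delta$ is therefore necessary and sufficient for thresholding to be optimal at all group proportions. The next result shows that the finite critical tolerance in Theorem~\ref{thm-main} comes from summing the deviations.

\begin{proposition}\label{prop-md}
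Under Condition~\ref{con}, the conclusions of Theorem~\ref{thm-main} hold for every $\delta\ge0$ if $\DPP$ is replaced by $\MD$.
\end{proposition}

\section{A Numerical Illustration}
Let $c=0.5$ and $r=0.6$. Table~\ref{tab} evaluates \eqref{dstar} for several values of $b$.

\begin{table}[ht]
\centering
\caption{The critical tolerance for $c=0.5$ and $r=0.6$.}\label{tab}
\smallskip
\begin{tabular}{c|cccc}
\toprule
$b$ & $\le 5/9$ & $0.56$ & $0.58$ & $0.60$\\
$\delta^\star$ & $\infty$ & $0.360$ & $0.213$ & $0.200$\\
\bottomrule
\end{tabular}
\end{table}

To see what happens beyond $\delta^\star$, take $b=0.6$ and $\delta=0.39$. We describe the limiting form of the construction in Appendix~\ref{app-sharp}. Group 1 has one unit of candidates with score $0.8$. Groups 2 and 3 each have $1.5$ units of marginal candidates, with scores just below $0.5$. Group 4 is very small, and has scores $0$ and $1$ with base rate $0.6$. Twenty other very small groups have no score above $0.6$.

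An optimal classifier accepts essentially all the good candidates in group 1. If it also accepts the marginal candidates of only one of groups 2 and 3, the pooled PPV is $0.62$, and the twenty small groups alone contribute $0.40>\delta$ to the disparity. So it must draw on both. Accepting both in full is feasible, with pooled PPV $0.575$ and disparity $0.375$. However, whenever both are used, a PPV of $0.6$ or more in group 4 would bring the disparity to at least $0.40$. Group 4 is thus held below its base rate: its members with score $0$ are accepted more often than those with score $1$. By Theorem~\ref{thm-main}, this does not happen for the same distribution at any $\delta\le0.2$.

\section{Summary and Discussion}
We have determined how far the optimality of thresholding extends from exact to approximate predictive parity. The condition of \cite{ZDC2022} guarantees it up to the critical tolerance \eqref{dstar}, and no larger range can be guaranteed from the same information. Within this range, a search over group thresholds loses nothing at the population level. If within-group fairness is a concern, the pairwise gap has an advantage as a measure of disparity, since its guarantee only widens as the tolerance grows.

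Our sharpness result is a worst-case statement. The number of groups in the counterexamples grows as $\delta$ decreases to $\delta^\star$, and we have not determined the critical tolerance for a fixed number $K\ge3$ of groups. Also, $\delta^\star$ is the point at which failures begin, and we do not claim that they occur at every larger tolerance.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

\textbf{Additional notations.} We measure scores and PPVs from $c$. Put $Z=\eta_A(X)-c$ and
\[
\beta_a=b_a-c,\qquad \rho_a=r_a-c,\qquad \beta=b-c,\qquad \rho=r-c>0 .
\]
Let $P_a$ and $\E_a$ denote probability and expectation given $A=a$, and write $t_+=\max(t,0)$. A \emph{rule} for group $a$ is a measurable map $h:\X\to[0,1]$. Its \emph{mass} is $w_a(h)=p_a\E_a[h]$ and its \emph{gain} is $p_a\E_a[hZ]$. If the mass is positive, the \emph{level} $z_a(h)$ is the gain divided by the mass, which is the PPV minus $c$.

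For a classifier $f$, we write $w_a(f)$ and $z_a(f)$ for the mass and level of $f(\cdot,a)$. Its total mass is $M(f)$, its total gain is $U(f)$, and its \emph{pooled level} is $z(f)=U(f)/M(f)$. Then
\[
R_c(f)=(1-c)P(Y=1)-U(f),\qquad \DPP(f)=\sum_a|z_a(f)-z(f)|.
\]
Minimizing the risk is thus the same as maximizing $U$.

We need four lemmas. The first two concern a single group.

\begin{lemma}\label{lem-mix}
Let $h$ be a rule of positive mass for group $a$, and let $\lambda$ increase from $0$ to $1$.
\begin{enumerate}
\item[(i)] The rule $(1-\lambda)h+\lambda I(Z\ge0)$ has positive mass, and its level moves continuously and monotonically from $z_a(h)$ to $\rho_a$. Its gain is nondecreasing, and is strictly increasing unless $h$ is a thresholding rule.
\item[(ii)] The level of the rule $(1-\lambda)h+\lambda$ moves continuously and monotonically from $z_a(h)$ to $\beta_a$. Its mass is strictly increasing unless $h=1$ almost surely.
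\end{enumerate}
\end{lemma}
\begin{proof}
Mass and gain are affine in $\lambda$, and the mass is positive at both endpoints. Their ratio is therefore continuous and monotone. The rule $I(Z\ge0)$ maximizes the gain, and every maximizer thresholds $Z$ at zero. The rule $1$ is the almost surely unique maximizer of the mass.
\end{proof}

We call $g$ a \emph{Bayes mixture} of $f$ if it is obtained by applying (i) to each group, with some $\lambda_a\in[0,1]$. The following facts are immediate.
\begin{enumerate}
\item[(M1)] A Bayes mixture of a Bayes mixture of $f$ is a Bayes mixture of $f$.
\item[(M2)] $U(g)\ge U(f)$. If $f$ is not a GWTR, then either $U(g)>U(f)$ or $g$ is not a GWTR.
\item[(M3)] If $z_a(f)\le t\le\rho$ and $t>0$, then (i) can be used to \emph{raise} group $a$ to level $t$. Since its gain does not fall, its new mass is at least $w_a(f)\,z_a(f)_+/t$.
\end{enumerate}

The next lemma is a Neyman--Pearson argument.

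\begin{lemma}\label{lem-np}
Fix a group $a$ and a number $t$, and define the excess of a rule by $e_a(h)=p_a\E_a[h(Z-t)]$. If $e_a(h)\ge e_a(1)$, there is a thresholding rule $h'$ with $e_a(h')=e_a(h)$ and $w_a(h')\ge w_a(h)$. The last inequality is strict unless $h$ is a thresholding rule.
\end{lemma}
\begin{proof}
The largest possible excess is $\bar e=p_a\E_a[(Z-t)_+]$. If $e_a(h)=\bar e$, then $h$ thresholds $Z$ at $t$, and we take $h'=h$.

Otherwise, let $h_q$ accept the top fraction $q$ of the group, breaking ties uniformly at random. Its excess is continuous in $q$, equals $\bar e$ at $q=P_a(Z\ge t)$, and equals $e_a(1)$ at $q=1$. Hence $e_a(h_q)=e_a(h)$ for some $q>P_a(Z\ge t)$. The rule $h'=h_q$ thresholds $Z$ at some $\theta<t$. Since the excesses agree,
\[
(t-\theta)\,\big(w_a(h')-w_a(h)\big)=p_a\E_a[(h'-h)(Z-\theta)].
\]
The integrand is nonnegative. It vanishes almost surely only if $h$ also thresholds $Z$ at $\theta$.
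\end{proof}

\begin{lemma}\label{lem-high}
Let $f$ have positive mass in every group, with $z(f)\ge\beta$ and $z(f)>0$. There is a GWTR $f'$, with positive mass in every group, such that
\[
z(f')=z(f),\qquad |z_a(f')-z(f')|\le|z_a(f)-z(f)|\ \text{ for all } a,\qquad U(f')\ge U(f).
\]
The last inequality is strict unless $f$ is a GWTR.
\end{lemma}
\begin{proof}
Take excesses with respect to $t=z(f)$, and let $e_a$ be the excess of $f(\cdot,a)$. Then $\sum_a e_a=0$ and $e_a(1)=p_a(\beta_a-t)\le0$. Let $J=\{a:e_a<e_a(1)\}$.

Replace the rule of each group in $J$ by $1$. This strictly increases its mass and decreases the absolute value of its excess. The total excess increases by
\[
\kappa=\sum_{a\in J}\big(e_a(1)-e_a\big)\le\sum_{a:\,e_a<0}|e_a|=\sum_{a:\,e_a>0}e_a .
\]
Mixing with the rule $1$ reduces a positive excess $e_a$ to any chosen value in $[0,e_a]$, without reducing the mass. In this way, reduce the positive excesses by a total of $\kappa$. If $J$ is empty, nothing has been changed.

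Every group now has excess at least $e_a(1)$. Apply Lemma~\ref{lem-np} to each group, and call the result $f'$. Its excesses sum to zero, so $z(f')=t$. In each group the absolute excess has not increased and the mass has not decreased, so their ratio $|z_a-t|$ has not increased. Finally, $U(f')-U(f)=t\,(M(f')-M(f))\ge0$. Equality forces $J$ to be empty and, by Lemma~\ref{lem-np}, $f$ to be a GWTR.
\end{proof}

It remains to treat classifiers with a low pooled level. The following lemma is the core of the proof.

\begin{lemma}\label{lem-key}
Assume Condition~\ref{con}. Let $f$ be $\delta$-fair with pooled level $z\in(0,\rho)$. Suppose that
\begin{enumerate}
\item[(a)] no $\delta$-fair Bayes mixture of $f$ has pooled level in $(z,\rho]$, and
\item[(b)] no $\delta$-fair classifier with pooled level $\rho$ has gain larger than $U(f)$.
\end{enumerate}
Then
\begin{equation}\label{key}
2z>\rho,\qquad 1-c>\frac{z\rho}{2z-\rho},\qquad \delta>\frac{2z^2}{2z-\rho}.
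\end{equation}
\end{lemma}
\begin{proof}
Abbreviate $w_a=w_a(f)$ and $z_a=z_a(f)$, and set
\[
H=\{a:z_a>\rho\},\qquad L=\{a:z_a<z\},\qquad \Delta=\rho-z,\qquad D=\max_a z_a-z .
\]
The set $H$ is nonempty, since otherwise raising every group to level $\rho$ would contradict (a). Hence $D>\Delta$, and $L$ is nonempty because $z$ is a weighted average of the $z_a$. For $a\in L$, let $d_a=z-(z_a)_+$. Then $0<d_a\le z$ and $d_a\le z-z_a$, and we have
\begin{equation}\label{budget}
\delta\ge D+\sum_{a\in L}d_a,\qquad 1-c\ge z+D .
\end{equation}

\textbf{Step 1: An inequality for all competitors.}
Call $g$ a \emph{competitor} if it is a Bayes mixture of $f$ with the following properties: the groups in $H$ are unchanged, the groups in $L$ have level at most $\rho$, all other groups have level $\rho$, and $\sum_a|z_a(g)-\rho|\le\delta$. We claim that every competitor satisfies
\begin{equation}\label{comp}
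\rho\sum_{a\in L}\big(w_a-w_a(g)\big)>\frac{\Delta}{D}\,\Omega,\qquad\text{where }\ \Omega=\sum_{a\in L}w_a(D+d_a).
\end{equation}

Suppose first that $z(g)\le\rho$. Raise the groups in $L$ continuously until they all reach level $\rho$. At the end the pooled level is at least $\rho$, so at some moment it equals $\rho$. No distance $|z_a(g)-\rho|$ has increased, so the classifier at that moment is $\delta$-fair. By (M1), this contradicts (a). Thus $z(g)>\rho$.

Now, starting from $g$, lower the groups in $H$ continuously to level $\rho$ by Lemma~\ref{lem-mix}(ii). This is possible because $\beta_a\le\rho$. At the end the pooled level is at most $\rho$. On the way we therefore meet a $\delta$-fair classifier $g'$ with $z(g')=\rho$ and $M(g')>M(g)$. By (b),
\begin{equation}\label{mass}
\rho M(g)<\rho M(g')=U(g')\le U(f).
\end{equation}

For $a\notin L$ we have $z_a\in[z,z+D]$, and
\[
\rho w_a(g)-w_az_a\ \ge\ -w_a(z_a-\rho)_+\ \ge\ -\Big(1-\frac\Delta D\Big)w_a(z_a-z).
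\]
The first inequality is an equality on $H$, and otherwise holds because the gain has not fallen. The second follows from the convexity of $s\mapsto(s-\rho)_+$ on $[z,z+D]$. Since $\sum_{a\notin L}w_a(z_a-z)=\sum_{a\in L}w_a(z-z_a)$, inequality \eqref{mass} gives
\begin{align*}
0>\sum_{a}\big(\rho w_a(g)-w_az_a\big)
&\ge\sum_{a\in L}\Big[\rho w_a(g)-w_az+\frac\Delta D\,w_a(z-z_a)\Big]\\
&\ge\sum_{a\in L}\Big[\rho\big(w_a(g)-w_a\big)+\frac\Delta D\,w_a(D+d_a)\Big].
\end{align*}
This proves \eqref{comp}.

\textbf{Step 2: Changing all but one of the groups in $L$.}
For $a\in L$, let $v_a=w_a/(\rho-d_a)$, and choose $j\in L$ with the largest $v_j$. Leave group $j$ and the groups in $H$ unchanged. Raise each $a\in L\setminus\{j\}$ to level $\rho-d_a=(z_a)_++\Delta$, and raise all remaining groups to level $\rho$.

Compare each new distance to $\rho$ with the old distance to $z$. It is larger by $\Delta$ for group $j$, smaller by $\Delta$ for each group in $H$, and no larger for the others. So this classifier $g$ is a competitor. By (M3), for $a\in L\setminus\{j\}$,
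\[
w_a(g)\ge w_a\frac{z-d_a}{\rho-d_a}=w_a-\Delta v_a .
\]
Substituting in \eqref{comp} yields
\[
\rho D\sum_{a\in L\setminus\{j\}}v_a\ >\ \Omega=\sum_{a\in L}v_a\big[\rho D-d_a(D+d_a-\rho)\big].
\]
As $\Omega>0$, this shows that $k=|L|\ge2$. It also gives $\rho Dv_j<\sum_{a\in L}v_ad_a(D+d_a-\rho)$. Let $L'=\{a\in L:D+d_a>\rho\}$. Dropping the nonpositive terms and using $v_a\le v_j$, we obtain
\begin{equation}\label{first}
\rho D<\sum_{a\in L'}d_a(D+d_a-\rho).
\end{equation}

\textbf{Step 3: Changing only one of the groups in $L$.}
Let $i_1,i_2$ be two groups in $L$ with the smallest masses $w_a$, and let $i$ be either of them. Then
\[
W:=\sum_{a\in L\setminus\{i\}}w_a\ \ge\ (k-2)w_i .
\]
For $t\in[z,\rho]$, form $g_t$ by raising group $i$, and every group with $z\le z_a<t$, to level $t$. The quantity $\phi(t)=M(g_t)(z(g_t)-t)$ satisfies
\[
\phi(t)=\sum_{a\notin L}w_a(z_a-t)_+-\sum_{a\in L\setminus\{i\}}w_a(t-z_a)\ \le\ w_i(z-z_i)-(t-z)W,
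\]
with equality at $t=z$. In particular, $\phi$ is continuous and $\phi(z)>0$.

Whenever $\phi(t)\ge0$, the last two displays give $(k-2)(t-z)\le z-z_i$. For such $t$,
\[
\sum_a|z_a(g_t)-t|\ \le\ \DPP(f)-(z-z_i)+(k-1)(t-z)-(t-z)\ \le\ \delta .
\]
Here the three corrections come from group $i$, the other groups in $L$, and one group in $H$. The remaining distances do not increase. A zero of $\phi$ in $(z,\rho]$ would therefore contradict (a). Hence $\phi(\rho)>0$, and $g_\rho$ is a competitor.

By (M3), $\rho\,(w_i-w_i(g_\rho))\le w_i(\Delta+d_i)$. So \eqref{comp} gives $w_i>\Delta\Omega/(D(\Delta+d_i))$ for $i=i_1,i_2$. Insert these bounds into $\Omega\ge\sum_{i\in\{i_1,i_2\}}w_i(D+d_i)$, and put $d=(d_{i_1}+d_{i_2})/2\le z$. The function $s\mapsto(D+s)/(\Delta+s)$ is convex on $[0,\infty)$ because $D>\Delta$. Thus
\[
1>\frac\Delta D\sum_{i\in\{i_1,i_2\}}\frac{D+d_i}{\Delta+d_i}\ \ge\ \frac{2\Delta(D+d)}{D(\Delta+d)},
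\]
which rearranges to
\begin{equation}\label{second}
D(d-\Delta)>2\Delta d .
\end{equation}

\textbf{Step 4: Conclusion.}
By \eqref{second}, $z\ge d>\Delta$. Since $z-\Delta=2z-\rho$, this is the first claim in \eqref{key}. The function $s/(s-\Delta)$ decreases for $s>\Delta$, so \eqref{budget} and \eqref{second} give the second claim:
\[
1-c\ \ge\ z+D\ >\ z+\frac{2\Delta z}{z-\Delta}=\frac{z\rho}{2z-\rho}.
\]
For the third claim we distinguish two cases.

(1) Case 1: $3z\le2\rho$, that is, $z\le2\Delta$. The function $s^2/(s-\Delta)$ decreases on $(\Delta,2\Delta]$. By \eqref{budget} and \eqref{second},
\[
\delta\ \ge\ D+2d\ >\ \frac{2d^2}{d-\Delta}\ \ge\ \frac{2z^2}{z-\Delta}=\frac{2z^2}{2z-\rho}.
\]

(2) Case 2: $3z>2\rho$. Let $T=\sum_{a\in L'}d_a$ and $Q=\sum_{a\in L'}d_a^2$. Inequality \eqref{first} can be written as $(D+T)(T-\rho)>T^2-Q$. Since $T^2\ge Q$, we get $T>\rho$, and then \eqref{budget} gives $\delta(T-\rho)>T^2-Q$. It suffices to show that
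\[
F:=(T^2-Q)(2z-\rho)-2z^2(T-\rho)\ge0 .
\]
As a function of $(d_a)_{a\in L'}\in[0,z]^{L'}$, $F$ is affine in each coordinate separately. Its minimum is therefore attained at a vertex. At a vertex with $m$ coordinates equal to $z$ and the rest equal to zero,
\[
F=z^2\,(m-2)\,\big(2mz-(m+1)\rho\big).
\]
For $m=0,1$, the last two factors are both negative. For $m=2$, $F=0$. For $m\ge3$, both are positive, since $2mz>4m\rho/3\ge(m+1)\rho$. This proves the lemma.
\end{proof}

We can now prove Theorem~\ref{thm-main}. Let $f$ be $\delta$-fair and not a GWTR. If some $\delta$-fair classifier with pooled level $\rho$ has gain larger than $U(f)$, we apply Lemma~\ref{lem-high} to it and are done, since $\rho\ge\beta$ and $\rho>0$. Assume from now on that there is no such classifier.

Since $\beta_a\le\rho\le\rho_a$, Lemma~\ref{lem-mix}(ii) applied to $I(Z\ge0)$ produces a classifier with level $\rho$ in every group. It is exactly fair and has positive gain. Hence $U(f)>0$ and $z(f)>0$. If $z(f)\ge\beta$, Lemma~\ref{lem-high} finishes the proof, so assume that $z(f)<\beta$.

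Among the $\delta$-fair Bayes mixtures of $f$ with pooled level at most $\rho$, let $\tilde f$ have the largest pooled level $z$. It exists because all levels are continuous in $(\lambda_a)\in[0,1]^K$, and $f$ itself qualifies. In particular $z\ge z(f)>0$.

Suppose that $z<\beta$. By (M1) and (M2), $\tilde f$ satisfies the hypotheses of Lemma~\ref{lem-key}. Thus $\rho/2<z<\beta\le\rho$. The functions $s\rho/(2s-\rho)$ and $2s^2/(2s-\rho)$ both decrease on $(\rho/2,\rho]$, so \eqref{key} implies
\[
1-c>\frac{\beta\rho}{2\beta-\rho}\qquad\text{and}\qquad\delta>\frac{2\beta^2}{2\beta-\rho}.
\]
As $2\beta-\rho=2b-r-c$, the first inequality places us in the first case of \eqref{dstar}, and the second then says that $\delta>\delta^\star$. This is a contradiction.

Therefore $z\ge\beta$. Lemma~\ref{lem-high} gives a $\delta$-fair GWTR $f'$ with $U(f')\ge U(\tilde f)\ge U(f)$. By (M2), at least one of these inequalities is strict. \qed

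\section{Proof of Theorem \ref{thm-sharp}}\label{app-sharp}
We use two observations. First, a thresholding rule $h$ of positive mass has PPV at least $b_a$. Indeed, if it thresholds $Z$ at $\theta$, then $(h-\E_ah)(Z-\theta)\ge0$, so $\E_a[hZ]\ge\E_a[h]\,\beta_a$. Second, if $\X$ is finite, every PPV between the smallest and the largest score of a group is attained by a rule of positive mass.

Because $\delta$-fair classifiers must have positive mass in each group, the existence of an optimum requires an argument.

\begin{lemma}\label{lem-exist}
Let $\X$ be finite, let $f$ be $\delta$-fair with $U(f)>0$, and let $\mathcal G$ be the set of $\delta$-fair classifiers $g$ with $U(g)\ge U(f)$. Suppose that, for each group $a$, either $\inf_{g\in\mathcal G}w_a(g)>0$, or $\PPV(g)$ lies between the smallest and the largest score of group $a$ for all $g\in\mathcal G$. Then a $\delta$-fair Bayes-optimal classifier exists.
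\end{lemma}
\begin{proof}
Take a sequence in $\mathcal G$ whose gains tend to the supremum and which converges pointwise to some $g$. Then $U(g)>0$, so $M(g)>0$ and the pooled levels converge to $z(g)>0$. The sum of $|z_a(g)-z(g)|$ over the groups of positive mass is at most $\delta$. If some groups had zero mass, we could give each of them a rule of positive mass and level $z(g)$. The result would be $\delta$-fair, with gain above the supremum. Hence all masses are positive and $g$ is optimal.
\end{proof}

In both constructions below, the feature $X$ is the score itself, and $\ep>0$ is small.

\textbf{Case (a).} Here $c<r<b<1$. Fix an integer $n$ with $n(b-r)/2>\delta$. Groups $1,\dots,n$ each have probability $(1-\ep)/n$. Their score is $1$ with probability $\ep$, and $r_0=(r-\ep)/(1-\ep)\in(c,r)$ otherwise, so $b_a=r_a=r$. Groups $n+1,\dots,2n$ each have probability $\ep/n$. Their score is $1$ with probability $b$, and $0$ otherwise, so $b_a=b$ and $r_a=1$. The distribution has the required parameters, and $I(\eta_a(x)=1)$ is an exactly fair GWTR.

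Let $f$ accept everyone in the first $n$ groups and have PPV $r$ in the others. It is exactly fair, and $U(f)\ge(1-\ep)\rho$. Let $g$ be $\delta$-fair with $U(g)\ge U(f)$. The last $n$ groups contribute at most $\ep$ to $U(g)$. Rejecting a fraction $q$ of one of the first $n$ groups loses at least $q(r_0-c)(1-\ep)/n$. So, for small $\ep$, every such $g$ accepts at least half of each of the first $n$ groups, and has PPV at most $r_0+2\ep\le(b+r)/2$ in each.

If $g$ were a GWTR, its PPV would be at least $b$ in each of the last $n$ groups. Pairing group $a$ with group $n+a$, the triangle inequality would give $\DPP(g)\ge n(b-r)/2>\delta$. Thus no such $g$ is a GWTR. An optimum exists by Lemma~\ref{lem-exist}: the first alternative holds for the first $n$ groups, and the second for the others.

\textbf{Case (b).} Here $\rho/2<\beta\le\rho$, and the assumption on $\delta$ reads
\[
\frac{\beta\rho}{2\beta-\rho}<\delta-\beta<1-c .
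\]
The left inequality says that the harmonic mean of $\beta$ and $\delta-\beta$ exceeds $\rho$. Put $s_0=\delta-\beta+\gamma$ and $s_2=\beta-2\gamma$, and let $s_1=2s_0s_2/(s_0+s_2)$. For a small fixed $\gamma>0$,
\begin{equation}\label{params}
0<s_2<\beta\le\rho<s_1<s_0<1-c,\qquad s_0+s_2<\delta<s_0+\beta .
\end{equation}
Let $m=(s_0-s_2)/(2s_2)$, so that $s_j=s_0/(1+jm)$ for $j=0,1,2$. Fix an integer $n>\delta/(s_1-\rho)$. Consider the following $n+4$ groups, with probabilities proportional to the listed weights.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Group & Weight & High score & Probability of high score & Low score\\
\midrule
$1$ & $1/b$ & $c+s_0$ & $b$ & $0$\\
$2,3$ & $m$ each & $r$ & $\ep$ & $c-\ep$\\
$4$ & $\ep$ & $1$ & $b$ & $0$\\
$5,\dots,n+4$ & $\ep$ each & $r$ & $b$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In each group $r_a$ is the high score, so $\min_ar_a=r$. For small $\ep$, the largest base rate is $b_4=b$. An exactly fair GWTR exists, by Lemma~\ref{lem-high} applied to a classifier with level $\rho$ in every group. We compute masses and gains with the unnormalized weights, which changes neither the levels nor the optimal classifiers.

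Let $f_\ep$ accept exactly the high score in group 1, and everyone in groups 2 and 3. The pooled level of these three groups tends to $s_2\in(0,\rho)$ as $\ep\to0$. Give each remaining group a rule with exactly that pooled level. Then
\[
U(f_\ep)\to s_0,\qquad \DPP(f_\ep)\to(s_0-s_2)+2s_2<\delta ,
\]
so $f_\ep$ is $\delta$-fair for small $\ep$. We claim that, for small $\ep$, every $\delta$-fair $g$ with $U(g)\ge U(f_\ep)$ satisfies
\begin{equation}\label{claim}
\max\{z(g),z_4(g)\}<\beta .
\end{equation}

If not, take counterexamples along a sequence $\ep\to0$, and pass to a subsequence on which all masses and levels converge. The gain of group 1 is at most $s_0$, and every other gain is bounded above by a constant times $\ep$. Hence the gain of group 1 tends to $s_0$, and every other gain tends to zero. Since $c>0$, the mass of group 1 then tends to $1$ and its level tends to $s_0$. Let $m_2,m_3\in[0,m]$ be the limiting masses of groups 2 and 3. The pooled level tends to
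\[
t=\frac{s_0}{1+m_2+m_3}.
\]
If $m_2=0$ or $m_3=0$, then $t\ge s_1$. The last $n$ groups have level at most $\rho$, so in the limit they contribute at least $n(s_1-\rho)>\delta$ to the disparity, which is impossible. Thus $m_2,m_3>0$, and the levels of groups 2 and 3 tend to zero. Writing $\zeta$ for the limiting level of group 4, we find
\[
\delta\ \ge\ (s_0-t)+2t+|\zeta-t|\ \ge\ s_0+\max\{t,\zeta\}\ \ge\ s_0+\beta .
\]
This contradicts \eqref{params}, and \eqref{claim} follows.

By \eqref{claim}, every such $g$ has $\PPV_4(g)<b_4$, so it is not a GWTR. Its pooled PPV lies in $(c,b)\subset[c,r]$, and hence between the two scores of every group. An optimum therefore exists by Lemma~\ref{lem-exist}. \qed

\section{Proofs of Theorem \ref{thm-gap} and Proposition \ref{prop-md}}

\begin{proof}[Proof of Theorem~\ref{thm-gap}]
(a) Let $f$ be feasible and not a GWTR. Put $\ell=\max\{\min_az_a(f),\rho\}$, and let $z_a'$ be the point of $[\ell,\ell+\delta]$ nearest to $\rho_a$. We check that $z_a'$ lies between $z_a(f)$ and $\rho_a$. This is clear if $z_a'=\rho_a$. If $\rho_a>\ell+\delta$, then $z_a(f)\le\ell+\delta=z_a'$. If $\rho_a<\ell$, then $\ell=\min_{a'}z_{a'}(f)$, so $z_a(f)\ge\ell=z_a'$. By Lemma~\ref{lem-mix}(i), some Bayes mixture $g$ of $f$ has levels $z_a'$, and it is feasible.

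We have $z_a'\ge\rho>0$ and $z_a'\ge\min\{\rho_a,\rho+\delta\}\ge\beta_a$. With $t=z_a'$, the rule $g(\cdot,a)$ thus has excess $0\ge e_a(1)$. Lemma~\ref{lem-np} replaces it by a thresholding rule with the same level and no smaller mass, hence no smaller gain. The resulting GWTR $f'$ is feasible, and $U(f')\ge U(g)\ge U(f)$. By Lemma~\ref{lem-np} and (M2), one of these inequalities is strict.

(b) We let one group dominate, as in Theorem~4.3 of \cite{ZDC2022}. The PPV of $I(\eta_1(x)>t)$ is continuous and increasing in $t\in[0,1)$, and equals $r$ at $t=c$. A feasible GWTR has some group PPV at least $b$, so its PPV in group 1 is at least $b-\delta>r$. Its threshold in group 1 is therefore at least some $t_0>c$ that does not depend on the group proportions. Let
\[
\gamma=\E_1[Z\,I(0<Z<t_0-c)]>0 .
\]
Every feasible GWTR has gain at most $p_1(\E_1[Z_+]-\gamma)+(1-p_1)$. On the other hand, every PPV in $(0,1)$ is attainable in each group. Using $I(Z\ge0)$ in group 1 and PPV $r$ elsewhere gives an exactly fair classifier with gain at least $p_1\E_1[Z_+]$. Hence no GWTR is optimal once $p_1>1/(1+\gamma)$.

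A minimizer exists by the argument of Lemma~\ref{lem-exist}, with weak convergence in each $L^2(P_a)$ in place of pointwise convergence. The pooled PPV of the limit lies in $(c,1)$, so it is attainable in every group. It also lies between the extreme PPVs of the groups with positive mass, so assigning it to a group of zero mass does not increase the gap.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-md}]
Let $\MD(f)\le\delta$, where $f$ is not a GWTR. If $z(f)\ge\rho$, apply Lemma~\ref{lem-high}, which increases no deviation from the pooled level. If $z(f)<\rho$, all levels are below $\rho+\delta$. Raise every group with level below $\rho$ to level $\rho$. The resulting Bayes mixture $g$ has all its levels in $[\rho,\rho+\delta]$, so $\MD(g)\le\delta$ and $z(g)\ge\rho\ge\beta$. The claim follows from Lemma~\ref{lem-high} applied to $g$, together with (M2).
\end{proof}

\end{document}
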